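# Causal Imitation Learning under Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms that recover an expert's policy from demonstrations whose actions are corrupted by an unknown noise process with unrestricted temporal dependence. Instrumental variable methods need a past state that is independent of the current noise, and their guarantees scale with an ill-posedness that can be arbitrarily large. We remove both limitations whenever the transition law is smooth in the action. Our algorithms, `ParallIL` and `ReconcIL`, replay a candidate policy's residuals in a simulator and never model the noise. Their squared error decays as $\log|\Pi|/n$, with a horizon factor that is quasi-polynomial for every finite policy class $\Pi$ and polynomial under a moment condition. The error is governed by a new measure of ill-posedness. We prove that dependence on this measure is unavoidable, and that the noise's Poincaré constant bounds it for all policy classes at once.

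## 1. Introduction

The theory of imitation learning (IL) under temporally correlated noise (TCN) rests on the noise eventually forgetting its past. Swamy et al. (2022) showed that a disturbance lasting several timesteps confounds states and actions, so that behavioral cloning is inconsistent. Their remedy uses a state from before the disturbance began as an instrument.

Consider their quadcopter pilot flying in wind. Real wind may stay correlated for the entire flight, in which case no state after takeoff is a valid instrument. Even brief gusts cause trouble. An old state predicts only coarse features of the current one, so fine features of the policy are almost invisible to it. This loss is measured by an ill-posedness $\kappa(\Pi)$, which multiplies the performance bound and has no general upper bound.

Can we recover the pilot's policy, without querying the pilot, if the wind never forgets? We show that we can, using the randomness of the environment. Two flights through the *same* wind visit different states, and the wind cannot explain the differences between their actions. We never observe such a pair of flights. However, every candidate policy implies a guess of the wind, namely its residuals, and we can fly through that guess in simulation. ***If the candidate is the expert, the real and simulated flights are exchangeable, and a short list of tests of this symmetry identifies the expert.***

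We make three contributions.

**1. We characterize ill-posedness under arbitrary TCN.** We define a quantity $\Gamma(\Pi)$ and prove upper and lower bounds that are both linear in it. For $L$-smooth transitions and noise with Poincaré constant $C_P$, we show $\Gamma(\Pi)\le 1+L^2C_P$ for every $\Pi$.

**2. We give an algorithm for every finite policy class.** With $n$ demonstrations of length $T$, constant $L$ and bounded actions, `ParallIL` has imitation gap
$$T^{O(\log T)}\sqrt{(1+C_P)\log|\Pi|/n}.$$
It needs no instrument, noise model or discriminator class. It assumes no stationarity, mixing, stability or continuity of the policies.

**3. We make the horizon factor polynomial under a moment condition.** `ReconcIL` cancels the bias of replay through an exact identity. After a polynomial burn-in, its gap is $\widetilde O\big(T^2\sqrt{(1+C_P)\log|\Pi|/n}\big)$.

## 2. Related Work

**Imitation Learning under TCN.** Swamy et al. (2022) bound the imitation gap in terms of $\kappa(\Pi)$ times a projected error. Shao et al. (2025) treat more general confounders, including ones the expert sees. They retain an ill-posedness factor and a finite confounding horizon, which they regard as essential. Zeng et al. (2025) test which past state is a valid instrument, and Bo and Ghassami (2026) use proxy variables. We need neither instruments nor proxies. In exchange we assume smooth transitions, which Swamy et al. do not. Section 6 shows that this assumption cannot simply be dropped.

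**Identification under Colored Noise.** One approach models the noise and whitens it (Linton and Mammen, 2008; Dieball et al., 2026). Another uses external excitation and avoids a noise model. The latter is consistent for linear systems (Forssell and Ljung, 1999), while the nonlinear version of Meroi et al. (2026) is a small-noise approximation. Noise injection in IL goes back at least to Laskey et al. (2017), who use it against covariate shift.

**Residuals and Resimulation.** Testing a candidate by checking that its residuals look exogenous is the principle of g-estimation (Robins et al., 1992). It is also related to control functions (Newey et al., 1999). Our one-step test is a simulated form of the estimator of Robinson (1988). Rollouts with inferred noise appear in Buesing et al. (2019), and exchangeable synthetic copies in Candès et al. (2018). Our new difficulty is multi-step replay, in which a wrong candidate feeds its own errors to the simulator and may thereby hide them. Lemmas 5.3 and 5.5 address this.

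## 3. A Brief Review of Changes of Measure

Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $D_2(P'\|P)=\log(1+\chi^2(P'\|P))$. Recall that $d_{TV}^2\le d_H^2\le \mathrm{KL}\le D_2$. For $0\le f\le1$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\big|\le d_H(P,P').\tag{1}$$
Throughout, $C$ is a universal constant that may change between occurrences. Appendix A proves all lemmas and theorems.

Our first tool compares a process with an adaptively steered copy.

**Lemma 3.1.** *Let $P,P'$ be laws of a finite sequence, with conditional kernels $P_k,P'_k$. Suppose $D_2(P'_k\|P_k)$ and $D_2(P_k\|P'_k)$ are at most $b_k$, a function of the history. Suppose also that $\sum_kb_k\le f\le1$ for a function $f$ of the sequence. Then*
$$\tfrac14\mathbb E_Pf\le\mathbb E_{P'}f\le4\,\mathbb E_Pf,\qquad \chi^2(P'\|P)\le15\,\mathbb E_Pf.$$

Our second tool is the standard median of means (see Lugosi and Mendelson, 2019). For $1/n\le\alpha\le1/64$, split $n$ samples into blocks of size $\lfloor1/(64\alpha)\rfloor$. Let $\widehat{\mathbb E}$ denote the median of the block averages.

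**Lemma 3.2.** *Suppose the samples are i.i.d. from a law within Hellinger distance $\sqrt\alpha$ of the law of $Y$. With probability at least $1-e^{-n\alpha}$, we have $|\widehat{\mathbb E}Y-\mathbb EY|\le32\sqrt{\alpha\,\mathbb EY^2}$.*

## 4. Arbitrary Confounding in Imitation Learning

States lie in a standard Borel space and include the time index. Actions lie in $\mathbb R^d$. The expert $\pi_E$ belongs to a finite class $\Pi$ of deterministic policies. In each episode, a hidden sequence $u=(u_1,\dots,u_T)$ is drawn from an unknown law $Q$ on $\mathbb R^{Td}$. Given $u$,
$$s_1\sim\rho,\qquad a_t=\pi_E(s_t)+u_t,\qquad s_{t+1}\sim\mathcal T(s_t,a_t).\tag{2}$$
We observe $n$ independent episodes $(s,a)$. We write $\pi(s)=(\pi(s_t))_t$, and $\|\cdot\|$ is the Euclidean norm of a whole sequence. We make two assumptions.

**Scale.** The noise satisfies $\mathbb Eu=0$ and $\|u\|\le R$. On every state path, $\|\pi(s)-\pi'(s)\|\le R$ for all $\pi,\pi'\in\Pi$.

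**Smoothness.** For every state $s$ and all actions $a,a'$, we have $D_2(\mathcal T(s,a')\|\mathcal T(s,a))\le L^2\|a-a'\|^2$. We may assume $LR\ge1$.

Actions of constant size give $R=O(\sqrt T)$. Section 5.4 allows unbounded noise.

Smoothness holds for dynamics that are Lipschitz in the action and have additive nondegenerate Gaussian process noise. It also holds, with $L=1/\sigma$, for $s'=F(s,a+\sigma\xi)$ with $\xi$ standard normal and $F$ *any* measurable map. Thus a deterministic plant, even an underactuated or discontinuous one, qualifies once its actuator adds jitter to the logged action.

The learner is deployed under the same noise law. The value is $J(\pi)=\mathbb E_\pi\sum_tr(s_t,a_t)$, where $r\in[-1,1]$ is $L$-Lipschitz in the action. The error of $\pi$ on expert episodes is $\mathrm{MSE}(\pi)=\mathbb E\|\pi(s)-\pi_E(s)\|^2$, which is a sum over all $T$ steps.

## 5. Same Wind, Another Flight: Algorithms for Arbitrary TCN

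### 5.1 From Replay Error to Performance

Comparing two flights through the same wind reveals only the part of a policy error that varies given $u$. We therefore let $\Gamma(\Pi)$ be the smallest $\Gamma\ge1$ such that
$$\operatorname{Var}g(s_t)\le\Gamma\;\mathbb E\operatorname{Var}\big(g(s_t)\mid u\big)\qquad\text{for all }t\text{ and all }g=\pi_E-\pi,\ \pi\in\Pi,$$
with $\Gamma(\Pi)=\infty$ if there is none. The variance of a vector is the trace of its covariance.

We say $Q$ has *Poincaré constant* $C_P$ if $\operatorname{Var}_QF\le C_P\,\mathbb E_Q\|\nabla F\|^2$ for all bounded locally Lipschitz $F$. Here $\|\nabla F\|$ is the local slope.

**Theorem 5.1.** *If the transitions are $L$-smooth and $Q$ has Poincaré constant $C_P$, then $\Gamma(\Pi)\le1+L^2C_P$ for every $\Pi$.*

For a Gaussian channel without feedback, this is a known bound on maximal correlation (see Klartag and Ordentlich, 2024).

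The hypothesis places no limit on memory. Suppose $u=\Psi(e)$, where $e$ has independent Gaussian, uniform or Laplace coordinates of unit variance and $\Psi$ is any Lipschitz map. Then $C_P\le C\operatorname{Lip}(\Psi)^2$. This covers moving averages of any order, contractive nonlinear autoregressions, random walks, and a Gaussian bias held for the whole episode. Every log-concave $Q$ has $C_P\le C\,\mathbb E\|u\|^2$ (Kannan et al., 1995).

Smoothness also converts policy error into value.

**Lemma 5.2.** *Every $\pi\in\Pi$ satisfies $|J(\pi_E)-J(\pi)|\le3TL\sqrt{\mathrm{MSE}(\pi)}$.*

In the algorithms and the remaining lemmas, we rescale actions so that $L=1$ and $R\ge1$. Theorems are stated in the original units. For a failure probability $\delta$, set
$$\alpha=\frac{\log(5|\Pi|T^2/\delta)}{n}.$$

### 5.2 With a Simulator: `ParallIL`

Fix a demonstration and a window $I=[i,j]$. Its **replay under $\pi$** is the simulated path
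$$\tilde s_i\sim\mathcal T(s_{i-1},a_{i-1}),\qquad\tilde s_{t+1}\sim\mathcal T\big(\tilde s_t,\ \pi(\tilde s_t)+a_t-\pi(s_t)\big)\quad(i\le t<j),$$
with $\tilde s_1\sim\rho$ if $i=1$.

A *challenger* $\pi'$ tests the *candidate* $\pi$ as follows. Let $g=\pi'-\pi$, and for $t\in I$ set
$$z_t=a_t-\pi'(s_t),\qquad v_t=g(s_t)-g(\tilde s_t),\qquad\bar v_t=\big(1-\|v_{<t}\|\big)_+\frac{v_t}{\max(1,\|v_t\|)}.$$
Thus $\bar v$ is the disagreement $v$, faded out as it accumulates. The challenger's payoff is
$$\phi(\pi,\pi',I)=\langle z+v/4,\ \bar v\rangle.$$

> **Algorithm 1: `ParallIL`**
>
> **Input:** Demonstrations, class $\Pi$, simulator, parameters $R,\alpha$.
>
> 1. Replay every demonstration under every $\pi\in\Pi$ on every window $I$.
> 2. Project each residual sequence $a-\pi(s)$ onto the ball of radius $2R$. Let $\hat\beta(\pi)$ be the average over demonstrations.
> 3. Set $\ell(\pi)=\max\big\{\|\hat\beta(\pi)\|^2,\ \max_{\pi',I}\widehat{\mathbb E}\,\phi(\pi,\pi',I)\big\}$.
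>
> **Output:** $\hat\pi\in\arg\min_{\pi\in\Pi}\ell(\pi)$.

By exchangeability, no challenger has positive expected payoff against the expert. We must show that the expert, acting as challenger, exposes every inaccurate candidate.

Fix $\pi$ and $g=\pi_E-\pi$. Let $\mu_I$ be the law of $(u,s_{\le j},\tilde s)$ under replay by $\pi_E$, and let $\nu_I$ be its law under replay by $\pi$. Define the *replay error*
$$\epsilon_I=\mathbb E_{\mu_I}m(v),\qquad m(v)=\min(\|v\|^2,1).$$
The expert's payoff against $\pi$ is $\frac14\langle v,\bar v\rangle+\langle u,\bar v\rangle$. The first term has mean of order $\epsilon_I$. The second has mean zero under $\mu_I$, but we sample from $\nu_I$, where it can cancel the first. Our key lemma says that such a cancellation requires a visible error on a shorter window.

**Lemma 5.3.** *If $I$ is split into consecutive windows $I_1,I_2$, then*
$$\big|\mathbb E_{\nu_I}\langle u,\bar v\rangle\big|\le17R\sqrt{\epsilon_I}\,\big(\sqrt{\epsilon_{I_1}}+\sqrt{\epsilon_{I_2}}\big).$$
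*If $|I|=1$, the left side is zero.*

Removing one timestep at a time would give a bound exponential in $T$. Splitting in half gives our main result.

**Theorem 5.4.** *For every $Q$, $\mathcal T$ and $\Pi$ as in Section 4, with probability at least $1-\delta$, `ParallIL` satisfies*
$$\mathrm{MSE}(\hat\pi)\le\Gamma(\Pi)\,(CLR)^{2\lceil\log_2T\rceil+2}\,R^2\alpha.$$
*If all policies take values in a common lattice with minimum distance at least $1/L$, the bound improves to $C\,\Gamma(\Pi)L^2R^4\alpha$.*

Theorem 5.1 and Lemma 5.2 turn this into the gap stated in Section 1. Since $L$ can always be increased, the second claim gives a polynomial bound for experts with grid-valued commands.

### 5.3 With Likelihood Ratios: `ReconcIL`

If we can evaluate transition likelihood ratios, we can cancel the bias exactly. For a jittered plant whose next state records the applied input $a+\sigma\xi$, these are ratios of Gaussian densities, whatever $F$ is.

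Take a prefix $I=[1,t]$. Along with the candidate's replay $\tilde s$, draw the challenger's replay $\hat s$. Define
$$w=g(s)-g(\hat s),\qquad\Lambda=\prod_{k<t}\frac{d\mathcal T(s_k,a_k+v_k)}{d\mathcal T(s_k,a_k)}(s_{k+1}),$$
$$\psi(\pi,\pi',t)=\|z+w\|^2\,\mathbf 1\{\|w\|<1\}-\Lambda\|z\|^2\,\mathbf 1\{\|v\|<1\}-\tfrac12m(w).$$

> **Algorithm 2: `ReconcIL`**
>
> Run Algorithm 1 with $\ell(\pi)$ replaced by $\max\big\{\ell(\pi),\ R^{-2}\max_{\pi',t}\widehat{\mathbb E}\,\psi(\pi,\pi',t)\big\}$.

When the candidate is the expert, the first two terms of $\psi$ have equal means for every $Q$. When the challenger is the expert, their means differ by the replay error, up to a tail term.

**Lemma 5.5.** *For $I=[1,t]$,*
$$\mathbb E\,\psi(\pi_E,\pi,t)\le-\tfrac18\epsilon_I,\qquad\mathbb E\,\psi(\pi,\pi_E,t)\ge\tfrac12\mathbb E_{\mu_I}\|v\|^2-2R^2\,\mathbb E_{\mu_I}\|v\|^4.$$
*Both statistics have second moment at most $CR^4\epsilon_I$.*

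We control the tail term with a version of the trajectory hypercontractivity of Ziemann and Tu (2022). Suppose there are $K\ge1$ and $\theta\in(0,1]$ such that, for all $\pi\in\Pi$ and all $t$,
$$\mathbb EG^4\le K\,(\mathbb EG^2)^{1+\theta},\qquad G=L\,\|\pi(s_{\le t})-\pi_E(s_{\le t})\|.\tag{3}$$
For example, policies that are linear in features with bounded kurtosis in every direction satisfy (3) with $\theta=1$.

**Theorem 5.6.** *Assume (3) and $\alpha^{-\theta}\ge CK\,\Gamma(\Pi)^3(LR)^{10}$. With probability at least $1-\delta$, `ReconcIL` satisfies*
$$\mathrm{MSE}(\hat\pi)\le C\,\Gamma(\Pi)L^2R^4\alpha,\qquad J(\pi_E)-J(\hat\pi)\le C\,TL^2R^2\sqrt{\Gamma(\Pi)\,\alpha}.$$

### 5.4 Without an Exact Simulator

**Theorem 5.7.** *Suppose the demonstrations are i.i.d. from a law within Hellinger distance $\eta$ of a model (2) whose dynamics are the simulator's. Relax $\mathbb Eu=0$ to $\|\mathbb Eu\|\le R\eta$. Then Theorems 5.4 and 5.6 hold for that model, with $\alpha+\eta^2$ replacing $\alpha$ in the algorithms and the bounds.*

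By (1), $\sqrt{\mathrm{MSE}}$ differs by at most $R\eta$ between the model and the data. This has two consequences.

**Unbounded noise.** Projecting $u$ onto a ball does not increase its Poincaré constant. A Poincaré inequality also gives exponential concentration of $\|u\|$ at scale $\sqrt{C_P}$ (Gromov and Milman, 1983). Hence $R\ge\mathbb E\|u\|+C\sqrt{C_P}\log n$ suffices for $\eta^2=O(1/n)$.

**Fully offline learning.** Suppose $(\rho,\mathcal T)$ lies in a finite class $\mathcal M$ of $L$-smooth models. Likelihood ratios between these models involve neither $\pi_E$ nor $Q$. Maximum likelihood on half of the data therefore gives the standard bound $\eta^2\le C\log(|\mathcal M|/\delta)/n$ with probability $1-\delta$. Theorem 5.1 applies to the fitted model. Running `ParallIL` on the other half thus attains the gap of Section 1 with $\log(|\Pi||\mathcal M|)$ in place of $\log|\Pi|$.

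## 6. Lower Bounds

The factor $\Gamma$ is unavoidable in every environment, even if the learner knows the dynamics.

**Theorem 6.1.** *Fix any dynamics, any base policy and any mean-zero law for $u_{<T}$. Let $f(s_T)$ be real, with mean zero, positive variance and $|f|\le B$. Put $\Gamma_f=\operatorname{Var}f/\mathbb E\operatorname{Var}(f\mid u_{<T})$.*

*For each $n$, there are two instances that modify only the last step, share a two-policy class, and have $\mathbb Eu_T=0$, $\|u_T\|\le2B$ and $\Gamma(\Pi)=\Gamma_f$. Every estimator, on one of them, has with probability at least $1/4$*
$$\mathrm{MSE}(\hat\pi)\ge\min\Big\{\operatorname{Var}f,\ \frac{\Gamma_fB^2}{40n}\Big\}.$$

With deterministic dynamics and a fixed start, $\Gamma_f=\infty$, and no amount of data suffices.

The Poincaré hypothesis also matters. Let $s_1=0$, $s_{t+1}=s_t+a_t+\xi_t$ with standard normal $\xi_t$, and take the base policy to be zero. Let the wind be a single random sign held throughout the episode. Then $f=\operatorname{sign}(s_T)$ differs from that sign with probability at most $e^{-(T-1)/2}$. So $\Gamma_f\ge\frac14e^{(T-1)/2}$, and exponentially many demonstrations are needed.

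Finally, smoothness does more than bound $\Gamma$.

**Theorem 6.2.** *For each $n$, there are two instances with the same non-smooth dynamics and policy class, with $T=|\Pi|=\Gamma(\Pi)=2$ and $R=3$. Every estimator, on one of them, has $\mathrm{MSE}(\hat\pi)\ge1/8$ with probability at least $1/4$.*

### 6.1 Persistence and Ill-Posedness

Swamy et al. study the noise $u_t=\sum_{j=t-H}^te_j$ with standard normal $e_j$. Here $C_P\le(H+1)^2$, so $\Gamma(\Pi)\le1+L^2(H+1)^2$, even when $H\ge T$.

No such bound holds for their $\kappa(\Pi)$, the largest ratio of a policy's root mean squared error to that of its projection onto the instrument. Take $H=1$, $\pi_E=0$, $s_{t+1}=a_t+\xi_t$ and $\pi(s)=\sin(\omega s)$ with $\omega\ge1$. This policy has constant error. Since $e_t+\xi_t\sim N(0,2)$ is independent of $(s_t,e_{t-1})$, we have $|\mathbb E[\pi(s_{t+1})\mid s_t]|\le e^{-\omega^2}$. Thus $\kappa(\Pi)=\Omega(e^{\omega^2})$, while $\Gamma(\Pi)\le5$.

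## 7. Conclusion

When transitions are smooth, a passive learner can recover the expert under noise with unlimited memory, without instruments or a noise model. The difficulty is governed by $\Gamma(\Pi)$, which measures how nearly the noise determines the state. Our bounds match in their dependence on $\Gamma(\Pi)$ and $n$, but not on the horizon. We have not determined whether a polynomial horizon factor is possible for every policy class. Our algorithms also enumerate pairs of policies, and efficient versions for large classes remain open.

## A. Proofs

### A.1 Proof of Lemma 3.1

The KL chain rule gives $d_H^2(P,P')\le\mathbb E_Pf$. By (1), $\mathbb E_{P'}f\le4\,\mathbb E_Pf$. The reverse comparison is symmetric.

Let $q_k=dP'_k/dP_k$ and $Z_k=\int q_k^2\,dP_k\le e^{b_k}$. Let $P''$ be the law with kernels $P''_k=q_k^2P_k/Z_k$. Then
$$1+\chi^2(P'\|P)=\mathbb E_{P''}\prod_kZ_k\le\mathbb E_{P''}e^f\le1+2\,\mathbb E_{P''}f.$$
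Moreover, $\mathrm{KL}(P_k\|P''_k)=\log Z_k+2\,\mathrm{KL}(P_k\|P'_k)\le3b_k$. The chain rule and (1) give $\mathbb E_{P''}f\le(1+\sqrt3)^2\,\mathbb E_Pf$. Finally, $2(1+\sqrt3)^2<15$. ∎

### A.2 Proof of Lemma 3.2

The block size $N$ satisfies $1/(128\alpha)\le N\le1/(64\alpha)$. Under the law of $Y$, Chebyshev's inequality shows that a block average violates the bound with probability at most $1/8$. The actual law of a block is within total variation $\sqrt{N\alpha}\le1/8$ of this one. So each block fails with probability at most $1/4$.

There are at least $8n\alpha$ independent blocks. By Hoeffding's inequality, the probability that half or more fail is at most $e^{-n\alpha}$. ∎

### A.3 Proof of Theorem 5.1

For $x\in\mathbb R^{Td}$, let $P_x$ be the law of the expert's state path when $u=x$. At a common state, the actions under $x$ and $x'$ differ by $x'_t-x_t$. Integrating the squared likelihood ratio backward in time gives
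$$\chi^2(P_{x'}\|P_x)\le e^{L^2\|x'-x\|^2}-1.$$
Let $f$ be a coordinate of $g(s_t)$, and put $F(x)=\mathbb E_{P_x}f$. By Cauchy–Schwarz,
$$|F(x')-F(x)|^2\le\big(e^{L^2\|x'-x\|^2}-1\big)\operatorname{Var}_{P_x}f.$$
So $F$ is bounded and locally Lipschitz, with $\|\nabla F(x)\|^2\le L^2\operatorname{Var}_{P_x}f$. Therefore
$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid u)+\operatorname{Var}_QF\le(1+L^2C_P)\,\mathbb E\operatorname{Var}(f\mid u).$$
Summing over coordinates finishes the proof. ∎

### A.4 Proof of Lemma 5.2

On expert episodes, replacing $r(s_t,\pi_E(s_t)+u_t)$ by $r(s_t,\pi(s_t)+u_t)$ changes the expected return by at most $L\sqrt{T\,\mathrm{MSE}(\pi)}$. By the chain rule, the KL divergence between the laws of $(u,s)$ under $\pi_E$ and under $\pi$ is at most $L^2\mathrm{MSE}(\pi)$. Changing the law therefore costs at most a further $2TL\sqrt{\mathrm{MSE}(\pi)}$. ∎

### A.5 Proof of Lemma 5.3

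**Step 1: the faded disagreement.** The map $v\mapsto\bar v$ is odd. We claim that
$$\|\bar v\|^2\le2m(v),\qquad\langle v,\bar v\rangle\ge\tfrac18m(v),\qquad\|\bar v-\bar v'\|^2\le9\,m(v-v').\tag{4}$$
Write $\bar v_t=c_tp_t$, where $c_t=(1-\|v_{<t}\|)_+$ and $p_t$ is the projection of $v_t$ onto the unit ball. Let $\tau$ be the first index with $\|v_{\le\tau}\|\ge1$, or the last index if there is none. Then $c_t=0$ for $t>\tau$, and $\sum_{t\le\tau}\|p_t\|^2\le\min(\|v\|^2,2)$. This proves the first claim.

For the second, $c_t\ge1/2$ up to and including the first index at which $\|v_{\le t}\|>1/2$. Also $\langle v_t,p_t\rangle\ge\min(\|v_t\|^2,1)$. Hence $\langle v,\bar v\rangle\ge\frac12\min(\|v\|^2,\frac14)$.

For the third, when $c_t\ge c'_t$, write
$$\bar v_t-\bar v'_t=c'_t(p_t-p'_t)+(c_t-c'_t)p_t.$$
The last term vanishes unless $t\le\tau$. When $c_t<c'_t$, use the symmetric expression. Projection is 1-Lipschitz and $|c_t-c'_t|\le\|v-v'\|$, so $\|\bar v-\bar v'\|\le(1+\sqrt{2+2})\|v-v'\|$. Also $\|\bar v-\bar v'\|\le2\sqrt2<3$. This proves (4).

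**Step 2: stopping the steering.** Under $\mu_I$, the replay's action is $\pi_E(\tilde s_t)+u_t$. Thus $s_I$ and $\tilde s$ are i.i.d. given $(u,s_{<i})$. Under $\nu_I$, the replay's action is
$$\pi(\tilde s_t)+a_t-\pi(s_t)=\pi_E(\tilde s_t)+u_t+v_t.$$
Let $\nu_I^\circ$ be the law in which the extra term $v_t$ is applied only while $\|v_{\le t}\|<1$.

The laws $\nu_I$ and $\nu_I^\circ$ agree through time $\tau$. The quantities $\bar v$, $\langle v,\bar v\rangle$ and $m(v)$ are determined by $v_{\le\tau}$. They therefore have the same joint law with $u$ under $\nu_I$ and $\nu_I^\circ$.

Reveal $u$ first and then the states in time order. Apply Lemma 3.1 with $f=m(v)$ and with $b_t=\|v_t\|^2\mathbf 1\{\|v_{\le t}\|<1\}$ for the replay's transition out of time $t$. We obtain
$$\tfrac14\epsilon_I\le\mathbb E_{\nu_I}m(v)\le4\epsilon_I,\qquad\chi^2(\nu_I^\circ\|\mu_I)\le15\epsilon_I.\tag{5}$$

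**Step 3: splitting the window.** Expectations in this step are under $\mu_I$. Let $X=\langle u,\bar v\rangle$. Exchangeability gives $\mathbb EX=0$. This settles the case $|I|=1$, where $\nu_I=\mu_I$.

Otherwise, let $I_1=[i,k]$ and $\mathcal G=\sigma(u,s_{\le k},\tilde s_{I_1})$. Put $W=d\nu_I^\circ/d\mu_I$ and $X_0=\mathbb E[X\mid\mathcal G]$. Then
$$\mathbb E_{\nu_I}X=\mathbb E\big[(\mathbb E[W\mid\mathcal G]-1)X_0\big]+\mathbb E\big[(W-1)(X-X_0)\big].\tag{6}$$

The restrictions of $\nu_I^\circ$ and $\mu_I$ to $\mathcal G$ are $\nu_{I_1}^\circ$ and $\mu_{I_1}$. Also $\mathbb EX_0^2\le\mathbb EX^2\le2R^2\epsilon_I$. By (5) and Cauchy–Schwarz, the first term of (6) has absolute value at most $R\sqrt{30\,\epsilon_{I_1}\epsilon_I}$.

For the second term, redraw both continuations on $I_2$ independently given $\mathcal G$. Call the results $s',\tilde s',v',X'$. Then $v-v'$ vanishes on $I_1$, and on $I_2$ it equals
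$$[g(s)-g(s')]-[g(\tilde s)-g(\tilde s')].$$
Given $u$, both $s$ and the concatenation $(s_{<i},\tilde s)$ are expert paths. So each bracket has the law of the disagreement under $\mu_{I_2}$. Using (4) and $m(x-y)\le2m(x)+2m(y)$,
$$\mathbb E(X-X_0)^2=\tfrac12\mathbb E(X-X')^2\le\tfrac92R^2\,\mathbb E\,m(v-v')\le18R^2\epsilon_{I_2}.$$
By (5), the second term of (6) has absolute value at most $R\sqrt{270\,\epsilon_I\epsilon_{I_2}}$. Since $\sqrt{270}<17$, the lemma follows. ∎

### A.6 Proof of Theorem 5.4

We work in the setting of Theorem 5.7, so that $\alpha\ge\eta^2$ and all expectations refer to the model. Write $\Gamma=\Gamma(\Pi)$. We may assume $\alpha\le1/64$, since $\mathrm{MSE}\le R^2$ always.

**Step 1: concentration.** Under the model, $a-\pi(s)=u+g(s)$ with $g=\pi_E-\pi$, and the projection in Algorithm 1 is inactive. Passing to the data law moves the mean of the projected residual by at most $4R\eta$. The sample mean has expected deviation at most $2R/\sqrt n$. McDiarmid's inequality then gives, with probability at least $1-e^{-n\alpha}$,
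$$\|\hat\beta(\pi)-\mathbb Eg(s)\|\le10R\sqrt\alpha.\tag{7}$$
Simulation does not increase Hellinger distance, so Lemma 3.2 applies to each payoff. Assume (7) for all $\pi$, and assume the conclusion of Lemma 3.2 for every $\phi$ and $\psi$ in which one of the two policies is $\pi_E$. These are at most $5|\Pi|T^2$ events, so they all hold with probability at least $1-\delta$.

Since $\|z\|,\|v\|\le2R$, (4) and (5) show that each such $\phi$ satisfies $\mathbb E\phi^2\le CR^2\epsilon_I$.

**Step 2: the expert has small loss.** Let the candidate be $\pi_E$, and let $g=\pi'-\pi_E$. Then
$$z+v/2=u-\tfrac12\big(g(s)+g(\tilde s)\big).$$
Swapping $s_I$ and $\tilde s$ preserves this vector and the joint law, but negates $\bar v$. Hence $\mathbb E\phi=-\frac14\mathbb E\langle v,\bar v\rangle\le-\epsilon_I/32$, where $\epsilon_I$ is the replay error of $\pi'$. It follows that
$$\widehat{\mathbb E}\phi\le-\epsilon_I/32+CR\sqrt{\alpha\epsilon_I}\le CR^2\alpha.$$
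With (7), this gives $\ell(\hat\pi)\le\ell(\pi_E)\le CR^2\alpha$.

**Step 3: small loss forces small replay error.** Let the candidate be $\hat\pi$ and the challenger $\pi_E$, so that $z=u$ and $g=\pi_E-\hat\pi$. By (4) and (5),
$$\frac{\epsilon_I}{128}-\big|\mathbb E_{\nu_I}\langle u,\bar v\rangle\big|\le\mathbb E\phi\le CR^2\alpha+CR\sqrt{\alpha\epsilon_I}.$$
Lemma 5.3 and the AM–GM inequality give a universal $C_0\ge1$ such that, for every split of every window,
$$\epsilon_I\le C_0R^2(\alpha+\epsilon_{I_1}+\epsilon_{I_2}),\qquad\epsilon_{\{t\}}\le C_0R^2\alpha.\tag{8}$$
By induction on $k$, $\epsilon_I\le(3C_0R^2)^{k+1}\alpha$ whenever $|I|\le2^k$.

In the lattice case, $\|v_{\le t}\|<1$ forces $v_t=0$. Then $\nu_I^\circ=\mu_I$ and the bias vanishes, so $\epsilon_I\le C_0R^2\alpha$ for every $I$.

**Step 4: from replay error to MSE.** Let $M_t=\mathbb E\|g(s_{\le t})\|^2$ and
$$V_t=\mathbb E_{\mu_{[1,t]}}\|v\|^2=2\,\mathbb E\operatorname{Var}\big(g(s_{\le t})\mid u\big).$$
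By (7) and Step 2, $\|\mathbb Eg(s)\|^2\le CR^2\alpha$. The definition of $\Gamma$ and the bound $\|v\|\le2R$ give
$$M_t\le CR^2\alpha+\tfrac12\Gamma V_t,\qquad\epsilon_{[1,t]}\le V_t\le\min\{2M_t,\ 4R^2\epsilon_{[1,t]}\}.\tag{9}$$
Take $t=T$, insert Step 3 and restore units. ∎

### A.7 Proof of Lemma 5.5

**The expert is the candidate.** Here $g=\pi-\pi_E$, $z=u-g(s)$ and $z+w=u-g(\hat s)$. Given $u$, consider a pair of paths $(x,y)$ with independent initial states and transitions, driven by the respective actions
$$\pi_E(x_k)+u_k\qquad\text{and}\qquad\pi_E(y_k)+u_k+g(y_k)-g(x_k).$$
The pair $(s,\hat s)$ has this law. The pair $(\tilde s,s)$, reweighted by $\Lambda$, also has this law. So each of the first two terms of $\psi$ has mean
$$\mathbb E\big[\|u-g(y)\|^2\,\mathbf 1\{\|g(x)-g(y)\|<1\}\big],$$
and they cancel. By (5), $\mathbb E\psi=-\frac12\mathbb E\,m(w)\le-\epsilon_I/8$.

**The expert is the challenger.** Now $z=u$ and $(u,s,\hat s)\sim\mu_I$, so $w$ is symmetric given $u$. The first term of $\psi$ therefore has mean
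$$\mathbb E\big[(\|u\|^2+\|w\|^2)\mathbf 1\{\|w\|<1\}\big]\ge\mathbb E\|u\|^2+\mathbb E\|w\|^2-(R^2+1)\,\mathbb E\|w\|^4.$$
Each $v_k$ is determined before $s_{k+1}$ is drawn, so $\mathbb E[\Lambda\mid u]=1$. Hence the second term subtracts at most $\mathbb E\|u\|^2$. The third subtracts at most $\frac12\mathbb E\|w\|^2$. Since $R\ge1$, this gives the stated bound.

**Second moments.** In both cases, write
$$\psi=\big(\|z+w\|^2\mathbf 1\{\|w\|<1\}-\|z\|^2\big)-\|z\|^2\big(\Lambda\mathbf 1\{\|v\|<1\}-1\big)-\tfrac12m(w).$$
The first bracket has absolute value at most $5R^2\sqrt{m(w)}$.

Let $\Lambda^\circ$ keep only the factors of $\Lambda$ with $\|v_{\le k}\|<1$. It is the likelihood ratio of a process steered with total budget at most $m(v)$. Lemma 3.1 gives $\mathbb E(\Lambda^\circ-1)^2\le15\,\mathbb E\,m(v)$. Since $\Lambda=\Lambda^\circ$ when $\|v\|<1$,
$$\mathbb E\big(\Lambda\mathbf 1\{\|v\|<1\}-1\big)^2\le16\,\mathbb E\,m(v).$$
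By (5), $\mathbb E\,m(v)$ and $\mathbb E\,m(w)$ are both at most $4\epsilon_I$. As $\|z\|\le2R$, we conclude that $\mathbb E\psi^2\le CR^4\epsilon_I$. ∎

### A.8 Proofs of Theorems 5.6 and 5.7

Work on the event of A.6. By Lemma 5.5, every challenger of the expert has
$$\widehat{\mathbb E}\psi\le-\epsilon_I/8+CR^2\sqrt{\alpha\epsilon_I}\le CR^4\alpha.$$
So the new loss of $\hat\pi$ is still at most $CR^2\alpha$, and (8) and (9) still hold. We derive two bounds on $M_t$.

First, apply (8) to the split $[1,t-1]\cup\{t\}$ and use (9). With $M_0=0$,
$$M_t\le C_1\Gamma R^4\,(M_{t-1}+R^2\alpha).\tag{10}$$

Second, Lemma 5.5 with challenger $\pi_E$ gives
$$\tfrac12V_t-2R^2\,\mathbb E_{\mu_{[1,t]}}\|v\|^4\le CR^4\alpha+CR^2\sqrt{\alpha V_t}.$$
Both paths under $\mu_{[1,t]}$ are expert paths, so (3) gives $\mathbb E_{\mu_{[1,t]}}\|v\|^4\le16KM_t^{1+\theta}$. By AM–GM and (9),
$$M_t\le C_2\Gamma R^4\alpha+C_2\Gamma R^2K\,M_t^{1+\theta}.\tag{11}$$

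We show by induction that $M_t\le2C_2\Gamma R^4\alpha$. Given this bound at $t-1$, (10) yields $M_t\le C_3\Gamma^2R^8\alpha$ for a universal $C_3\ge1$. The sample size condition then gives
$$C_2\Gamma R^2K\,M_t^\theta\le C_2C_3K\Gamma^3R^{10}\alpha^\theta\le\tfrac12.$$
The last term of (11) is thus at most $M_t/2$, which closes the induction. Restoring units and applying Lemma 5.2 proves Theorem 5.6.

Both this argument and A.6 allowed $\eta>0$, so they also prove Theorem 5.7. ∎

### A.9 Proof of Theorem 6.1

We modify only the first action coordinate, and set the other coordinates of $u_T$ to zero. Let $\pi_0$ be the base policy, $F=\mathbb E[f\mid u_{<T}]$ and $D=\mathbb E(f-F)^2$. Put $\lambda^2=\min\{1,B^2/(40nD)\}$.

Let $e$ be independent noise with density $p(x)=B^{-1}\cos^2(\omega x)$ on $[-B,B]$, where $\omega B$ is the first positive zero of the cosine. Since $\int((\sqrt p)')^2=\omega^2\le2.5/B^2$, two shifts of $e$ at distance $h$ have $d_H^2\le2.5h^2/B^2$.

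The two instances use, at the last step,
$$\pi_\pm=\pi_0\pm\lambda f,\qquad u_T=e\mp\lambda F.$$
Given $u_{<T}$, the state $s_T$ is independent of $u_T$. So both instances have $\Gamma(\Pi)=\Gamma_f$.

Everything before $a_T$ has the same law in the two instances, and $a_T=\pi_0(s_T)+e\pm\lambda(f-F)$. One episode therefore has $d_H^2\le10\lambda^2D/B^2\le1/(4n)$. The two datasets are within total variation $1/2$.

The policies are at $L^2$ distance $2\lambda\sqrt{\operatorname{Var}f}$ under the common state law. So no output has MSE below $\lambda^2\operatorname{Var}f$ in both instances. The two failure probabilities thus sum to at least $1/2$, and $\lambda^2\operatorname{Var}f$ is the stated bound. ∎

### A.10 Proof of Theorem 6.2

Let $s_1=\xi$ be a uniform sign, and let $s_2=(\xi,a_1)$. Choose $\omega>0$ with $\sin\omega=0$, so large that the quarter period $h$ of $\cos(\omega\,\cdot)$ is at most $1/(4n)$. In both instances, $u_1$ is uniform on $[-1,1]$.

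- In instance A, $\pi_A=0$ and $u_2=\cos(\omega u_1)$.
- In instance B, $\pi_B(s_1)=h\xi$, $\pi_B(s_2)=(1+\xi)\cos(\omega a_1)$ and $u_2=\sin(\omega u_1)$.

Both noise laws have mean zero. In B, $u_2=\sin(\omega a_1-\omega h\xi)=-\xi\cos(\omega a_1)$. So $a_2=\cos(\omega a_1)$ in both instances. One episode thus differs by $h/2$ in total variation, and the datasets by at most $1/8$.

At the first step, the policy difference is independent of $u$. At the second, it is $\pm(1+\xi)u_2$, which has variance $1$ and expected conditional variance $1/2$. Hence $\Gamma(\Pi)=2$ in both instances.

Let $P_A,P_B$ be the laws of $s_2$. Since $(\pi_A-\pi_B)^2\le4$, every output $\hat\pi$ satisfies
$$\mathrm{MSE}_A(\hat\pi)+\mathrm{MSE}_B(\hat\pi)\ge\tfrac12\int(\pi_A-\pi_B)^2\,d(P_A\wedge P_B)\ge\tfrac12(1-2h)\ge\tfrac14.$$
No output has MSE below $1/8$ in both instances. So one of the two failure probabilities is at least $1/4$. ∎
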